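# Sharp Dimension Bounds for the Local Rules of Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano's local conditions for the chain and addition rules can hold in positions of tangency to the effective domain, where the classical conditions fail. We determine how many such positions there can be for convex functionals on $\mathbb R^n$ whose domains have interior points and smooth boundary. Only points of subdifferentiability are counted. For a boundary of class $C^{1,1}$, the supporting hyperplanes for which the chain rule holds up to closure, at even one point, have normals forming a set of Hausdorff dimension at most $\frac12\lfloor 2(n-1)/3\rfloor$. For boundaries of class $C^{2,1}$ we obtain the corresponding bound for affine operators of any rank, and the bound $(n-1)/2$ for the addition rule when $n\ge3$. All these bounds are attained. On a $C^2$ piece of boundary with a constant positive number of nonzero principal curvatures, some functional satisfies the rule for an open family of tangent hyperplanes if and only if more than two thirds of the principal curvatures vanish.

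**Key Words.** Convex analysis, Subdifferentials, Chain rules, Morse–Sard theorem, Hausdorff dimension.

**AMS Classification.** Primary 49J52, Secondary 52A20, 28A78.

## Introduction

The classical chain rule for a convex functional $f$ and an affine operator $A$ requires the range of $A$ to meet the relative interior of the domain of $f$. The addition rule requires a similar overlap of two domains [11]. Romano [12] replaced these hypotheses by conditions on the directional derivatives at a single point, which are necessary and sufficient for the rules to hold up to a closure. He stressed that they apply in situations which the classical theorems miss, and that they must be checked *a posteriori*, at the point of interest.

The subject has also developed in other directions. Burachik and Jeyakumar [6] gave a dual closedness condition for the addition rule. Bauschke, Borwein, and Tseng [5] separated the exact intersection rule from its version with a closure. Formulas that need no qualification, but have a modified right-hand side, were obtained by Hiriart-Urruty and Phelps [7] and recently by Scott [14].

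These results concern a given pair of data. They do not say how much a local condition can gain over the classical one. When the domain has interior points, the gain consists of positions of tangency. For a polyhedral functional every such position satisfies the rule, whereas for the indicator of a ball no tangent hyperplane does. We ask how many tangent positions can satisfy the rule when the boundary is smooth, if both the functional and the point of contact may be chosen as favorably as possible. To our knowledge this question has not been studied. We count positions by their unit normals and put

$$\gamma(\ell)=\tfrac12\lfloor 2\ell/3\rfloor .$$

The first contribution consists of upper bounds, valid at points of subdifferentiability in $\mathbb R^n$. For tangent hyperplanes and a $C^{1,1}$ boundary the normals form a set of dimension at most $\gamma(n-1)$. For $C^{2,1}$ boundaries the bound is $n-1-\ell+\gamma(\ell)$ for tangent affine operators of rank $\ell$, and $(n-1)/2$ for the addition rule under translations. Since Romano's conditions are necessary, no other condition for these rules can reach further.

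The second contribution consists of examples. They attain all three bounds (the last for $n\geq 3$), and they do so without the closure. The same construction gives a threshold. Suppose that on a $C^2$ piece of the boundary $m\ge1$ principal curvatures are nonzero and $k$ vanish. Then some functional satisfies the rule for an open family of tangent hyperplanes exactly when $k>2m$. For instance, on the product of a disk with $\mathbb R^3$ there is a convex functional for which *every* supporting hyperplane contains a point where the exact chain rule holds. On the product of a disk with $\mathbb R^2$ such hyperplanes always form a null set.

The tools come from two sources. The first is the rectifiability of the singular sets of convex functions and monotone operators, due to Anderson and Klee [2] and Zajíček [17], with Minty's change of variables as used in [1]. For hyperplanes, rectifiability alone gives a bound of about $n/2$ rather than $n/3$. The second is Morse–Sard theory. We borrow covering arguments from Sard [13], Norton [9], Bates [3], and Yomdin [16], and our examples are modeled on those of Whitney [15] and Bates and Norton [4]. A Morse–Sard theorem for differences of convex functions is proved in [10]. What is new here is the link with the calculus rules, the exponents, and the convex functionals which attain them.

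## 1. Subdifferentials and Contact Sets

Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex. We denote the closure of $\operatorname{dom}f$ by $D$ and always assume that $D$ has interior points. The one-sided directional derivative is written $df(x;h)$. Following [12], $f$ is **regularly locally subdifferentiable** at $x$ if $df(x;\cdot)$ is proper and lower semicontinuous (l.s.c.). When $\partial f(x)\ne\varnothing$ we set

$$W(x)=(\partial f(x)-\partial f(x))^\perp .$$

This is the $\mathcal U$-space of [8].

For a unit vector $u$, the **contact set** $F(u)$ is the set of maximizers of $\langle u,\cdot\rangle$ on $D$. If it is nonempty, $V(u)$ denotes the linear subspace parallel to its affine hull.

Suppose that $x\in\operatorname{bnd}D$ has a unique outer unit normal $\nu(x)$. The tangent hyperplane is $H(x)=x+\nu(x)^\perp$. Let $U(x)$ be the orthogonal complement of the normal cone to $F(\nu(x))$ at $x$. Then $U(x)\subseteq V(\nu(x))$, with equality exactly when $x$ is a relative interior point of $F(\nu(x))$. Moreover $W(x)\subseteq\nu(x)^\perp$, because $\partial f(x)+\mathbb R_+\nu(x)\subseteq\partial f(x)$.

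A boundary point is **round** if it belongs to a closed ball of positive radius contained in $D$. A round point has a unique normal, and all points of a $C^{1,1}$ piece of boundary are round. Let $x'$ be round, with a ball of radius $R$ and normal $u'$. Then $x'-Ru'+Ru\in D$ for every unit vector $u$, so that

$$\langle u,y-x'\rangle\ \ge\ \tfrac R2|u'-u|^2,\qquad \forall y\in F(u). \tag{1}$$

We write $\mathcal H^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. When two points are compared, $\Delta x=x'-x$, $\Delta u=u'-u$, and so on. The letters $C$ and $c$ denote positive constants which may change from line to line.

## 2. Classical and Local Rules

Let $A$ be an affine operator into $\mathbb R^n$ with linear part $L$, let $x=A(p)$, and let $g$ be a second convex functional. The two rules under study are

$$\partial(f\circ A)(p)=\overline{L^{\mathsf T}\partial f(x)}, \tag{C}$$

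$$\partial(f+g)(x)=\overline{\partial f(x)+\partial g(x)}. \tag{S}$$

A rule is **exact** if it holds without the closure. The inclusions $\supseteq$ are always true.

**Theorem 2.1** (Classical Rules [11, Theorems 23.8 and 23.9]). *If the range of $A$ meets $\operatorname{int}D$, then* (C) *is exact at every point. If the interiors of the domains of $f$ and $g$ meet, then* (S) *is exact at every point.*

**Theorem 2.2** (Local Rules [12, Corollary 3.2 and Theorem 3.3]). *Let $f$ and $g$ be subdifferentiable at $x$, and put $P=df(x;\cdot)$ and $Q=dg(x;\cdot)$. Then* (C) *holds if and only if $\overline{P\circ L}=\overline P\circ L$, and* (S) *holds if and only if $\overline{P+Q}=\overline P+\overline Q$.*

At a boundary point $x$ with a unique normal, an affine subspace through $x$ misses $\operatorname{int}D$ exactly when it lies in $H(x)$. The gain of Theorem 2.2 over Theorem 2.1 is therefore measured by the following sets.

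For $1\le\ell\le n-1$, let $E_\ell(f)$ be the set of boundary points $x$ with a unique normal and with $\partial f(x)\ne\varnothing$ at which (C) holds for at least one affine operator of rank $\ell$ whose range contains $x$ and lies in $H(x)$.

For two functionals whose domains have interior points and $C^1$ boundaries, write $g_a=g(\cdot-a)$. Let $\mathscr N(f,g)$ be the set of unit vectors $u$ for which there are $a$ and $x$ such that:

- $u$ and $-u$ are the outer normals at $x$ to the domains of $f$ and $g_a$, respectively;
- $f$ and $g_a$ are subdifferentiable at $x$ and satisfy (S) there.

## 3. New Results

The upper bounds are proved in Section 3.1 and shown to be optimal in Section 3.2. Consequences for multipliers are drawn in Section 3.3.

### *3.1. Upper Bounds for the Chain and Addition Rules*

We first extract a geometric consequence of the rules.

**Lemma 3.1.** *Let $x\in\operatorname{bnd}D$ have a unique normal and let $\partial f(x)\neq\varnothing$.*

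(a) *If the range of $A$ lies in $H(x)$ and* (C) *holds, then $W(x)\cap\operatorname{Im}L\subseteq U(x)$.*

(b) *If $-\nu(x)$ is an outer normal to $\operatorname{dom}g$ at $x$, $\partial g(x)\ne\varnothing$, and* (S) *holds, then $W(x)\cap W_g(x)\subseteq U(x)$. Here $W_g$ is the space $W$ formed with $g$.*

*Proof.* Let $\eta$ be normal to $F=F(\nu(x))$ at $x$.

In case (a), $A$ maps $\operatorname{dom}(f\circ A)$ into $F$. Hence $L^{\mathsf T}\eta$ is a recession direction of the nonempty set $\partial(f\circ A)(p)$. If $h=Lq\in W(x)$, then $\langle\cdot,q\rangle$ is constant on the right-hand side of (C). Therefore $\langle\eta,h\rangle=0$.

In case (b), $\operatorname{dom}(f+g)\subseteq F$, so $\eta$ is a recession direction of $\partial(f+g)(x)$. If $h\in W(x)\cap W_g(x)$, then $\langle\cdot,h\rangle$ is constant on the right-hand side of (S). Again $\langle\eta,h\rangle=0$. □

The next lemma is a quantitative form of the rectifiability theorems cited in the Introduction.

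**Lemma 3.2.** *Let $\Phi:\mathbb R^N\rightrightarrows\mathbb R^N$ be monotone with convex values, and put $W_\Phi(x)=(\Phi(x)-\Phi(x))^\perp$. The set where $\Phi(x)\ne\varnothing$ and $\dim W_\Phi(x)=j$ is a countable union of pieces, each carrying a bounded map $x\mapsto w\in\mathbb R^j$ such that*

$$|\Delta x|\le|\Delta w|,\qquad \operatorname{dist}(\Delta x,W_\Phi(x))\le C|\Delta x||\Delta w| \tag{2}$$

*for all $x,x'$ in the piece.*

*Proof.* The convex set $x+\Phi(x)$ has dimension $N-j$. For a suitable choice of $N-j$ coordinates, its relative interior projects onto an open set. Hence that relative interior contains a point $w=x+\xi$ at which these coordinates are rational, so that $w$ lies in one of countably many fixed $j$-planes. For some positive integer $i$ we have $|w|\le i$ and $\xi+\theta/i\in\Phi(x)$ for all unit vectors $\theta\perp W_\Phi(x)$. Group the points according to the plane and to $i$.

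Monotonicity gives $\langle\Delta\xi,\Delta x\rangle\ge0$, so $|\Delta x|$ and $|\Delta\xi|$ are at most $|\Delta w|$. It also gives $\langle\Delta\xi-\theta/i,\Delta x\rangle\ge0$. Maximizing over $\theta$ yields $\operatorname{dist}(\Delta x,W_\Phi(x))\le i|\Delta\xi||\Delta x|$. □

**Lemma 3.3.** *The unit vectors $u$ with $\dim F(u)=k$ form a countable union of pieces, each carrying a bounded map $u\mapsto v\in\mathbb R^{n-1-k}$ such that*

$$|\Delta u|\le C|\Delta v|,\qquad |\langle\Delta u,h\rangle|\le C|h||\Delta u||\Delta v|,\quad\forall h\in V(u). \tag{3}$$

*In particular they form a set of dimension at most $n-1-k$.*

*Proof.* After a finite splitting and a change of axes, assume $u_n\le-n^{-1/2}$ and write $u=(\zeta,-1)/\sqrt{1+|\zeta|^2}$. The correspondence between $u$ and $\zeta$ is bi-Lipschitz.

Let $\Phi(\zeta)$ be the projection of $F(u)$ onto the first $n-1$ coordinates. It is convex and has the dimension of $F(u)$. Adding the inequalities which define two contact sets shows that $\Phi$ is monotone. Apply Lemma 3.2 with $j=n-1-k$ and call the resulting parameter $v$.

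The first inequality of (3) follows at once. For $h=(\hat h,h_n)\in V(u)$ we have $h_n=\langle\zeta,\hat h\rangle$ and $\hat h\perp W_\Phi(\zeta)$. Hence

$$|\langle\Delta u,h\rangle|=|\langle u',h\rangle|\le|\langle\Delta\zeta,\hat h\rangle|\le C|h||\Delta\zeta||\Delta v|. \qquad\square$$

Two covering lemmas are needed. The first is a standard step in Morse–Sard theory (compare [3], [9]), and we include its proof.

**Lemma 3.4.** *Let $T\subset\mathbb R^j$ be bounded, with $j\ge1$. Let $u:T\to\mathbb R^n$ satisfy $|\Delta u|\le C|\Delta w|^2$ whenever $|\Delta w|<\delta$. Then $\mathcal H^{j/2}(u(T))=0$.*

*Proof.* Let $\mu(r)$ be the total volume of the dyadic cubes of side $r$ which meet $T$. It decreases to a finite limit as $r\downarrow0$. Fix a power $N$ of 2, and call a cube of side $r$ *full* if all its $N^j$ subcubes of side $r/N$ meet $T$. The remaining cubes which meet $T$ have total volume at most $N^j(\mu(r)-\mu(r/N))$.

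In a full cube, any two points of $T$ are joined by at most $N$ steps of length at most $2\sqrt j\,r/N$ through points of $T$. For small $r$, the image of a full cube therefore has diameter at most $Cr^2/N$. The image of any other cube has diameter at most $Cr^2$. The sum of the diameters raised to the power $j/2$ is thus at most

$$CN^{-j/2}\mu(r)+CN^j(\mu(r)-\mu(r/N)),$$

with $C$ independent of $N$ and $r$. Let $r\to0$ and then $N\to\infty$. □

The second lemma will handle points on the relative boundary of a contact set.

**Lemma 3.5.** *Let $E$ be a set with bounded maps $v:E\to\mathbb R^m$ and $w:E\to\mathbb R^j$. Let $u:E\to\mathbb R^n$ satisfy*

$$|\Delta u|\le C\min\{|\Delta v|,|\Delta w|\},\qquad|\Delta u|\le C(|\Delta v|+|\Delta w|)^2 .$$

*Then $\dim_H u(E)\le(j+m)/3$.*

*Proof.* Divide the three spaces into cubes of side $r<1$. For a cube $Q\subset\mathbb R^n$, let $a_Q$ and $b_Q$ be the numbers of cubes which meet $v(u^{-1}Q)$ and $w(u^{-1}Q)$, respectively. By the first hypothesis, each cube of $\mathbb R^m$ or $\mathbb R^j$ is counted for a bounded number of $Q$. Hence $\sum a_Q\le Cr^{-m}$ and $\sum b_Q\le Cr^{-j}$.

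The set $u(E)\cap Q$ is covered by $Q$ itself. By the second hypothesis it is also covered by $a_Qb_Q$ sets of diameter at most $Cr^2$. Choose the better of these two covers for each $Q$. The sum of the $s$th powers of the diameters is then at most

$$C\sum_Q\min\{r^s,a_Qb_Qr^{2s}\}\le Cr^{3s/2}\sum_Q\sqrt{a_Qb_Q}\le Cr^{(3s-j-m)/2},$$

by the Cauchy–Schwarz inequality. This tends to zero with $r$ if $3s>j+m$. □

**Proposition 3.6.** *Let $E$ be a set of round points at which $f$ is subdifferentiable. Suppose that, for each $x\in E$, $\dim W(x)\le k$ and $D$ contains a neighborhood of $x$ in $x+W(x)$. Then $\nu(E)$ is countable if $k=0$, and $\mathcal H^{k/2}(\nu(E))=0$ if $k\ge1$.*

*Proof.* After a countable splitting we may assume that $E$ lies in one piece of Lemma 3.2 for $\Phi=\partial f$, with $j\le k$. We may also assume that the balls have a common radius $R$ and the neighborhoods a common radius $\delta$. If $j=0$, the piece is a single point.

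Otherwise take $x,x'\in E$ with $|\Delta w|<\delta$, and put $u=\nu(x)$, $u'=\nu(x')$. The projection $y$ of $x'$ onto $x+W(x)$ belongs to $D\cap H(x)=F(u)$. Since $\langle u',y-x'\rangle\le0$, inequalities (1) and (2) give

$$\tfrac R2|\Delta u|^2\le\langle u-u',y-x'\rangle\le C|\Delta u||\Delta w|^2 .$$

Now apply Lemma 3.4. □

We shall use the elementary inequalities

$$\min\{i/2,\ \ell-i\}\le\gamma(\ell)\quad(i=0,1,\dots),\qquad(\ell-1)/3\le\gamma(\ell). \tag{4}$$

The first holds because $\min\{i,2(\ell-i)\}$ is an integer not exceeding $\frac23i+\frac13\cdot 2(\ell-i)=2\ell/3$. The second follows from $\lfloor2\ell/3\rfloor\ge(2\ell-2)/3$.

**Theorem 3.7** (Supporting Hyperplanes). *The normals at the round points of $E_{n-1}(f)$ form a set of dimension at most $\gamma(n-1)$. In particular, if $\operatorname{bnd}D$ is of class $C^{1,1}$, then*

$$\dim_H\nu(E_{n-1}(f))\le\tfrac12\left\lfloor\tfrac{2(n-1)}3\right\rfloor .$$

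*Proof.* Let $x$ be such a point and put $u=\nu(x)$. Lemma 3.1(a) gives $W(x)\subseteq U(x)\subseteq V(u)$. After a countable splitting we may fix $j=\dim W(x)$, $k=\dim V(u)$, and the radius $R$ of the balls. We may also assume that (2) and (3) hold.

If $j=k$, then $U(x)=V(u)$, so $x$ is a relative interior point of $F(u)$. By Proposition 3.6 and Lemma 3.3, the normals form a set of dimension at most $\min\{k/2,n-1-k\}\le\gamma(n-1)$.

Suppose that $j\le k-1$. Adding (1), with $y=x$, to the inequality obtained by exchanging $x$ and $x'$ gives

$$R|\Delta u|^2\le\langle\Delta u,\Delta x\rangle .$$

In particular $|\Delta u|\le C|\Delta w|$. By (2) we can write $\Delta x=h+e$, with $h\in W(x)\subseteq V(u)$, $|h|\le|\Delta w|$, and $|e|\le C|\Delta w|^2$. Then (3) yields

$$R|\Delta u|^2\le C|\Delta u|\big(|\Delta v||\Delta w|+|\Delta w|^2\big).$$

Thus Lemma 3.5 applies with $m=n-1-k$. The dimension is at most $(j+n-1-k)/3\le(n-2)/3$, which is at most $\gamma(n-1)$ by (4). □

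With one more derivative we can treat all ranks, and the addition rule as well.

**Theorem 3.8** (Chain and Addition Rules). *If $\operatorname{bnd}D$ is of class $C^{2,1}$, then*

$$\dim_H\nu(E_\ell(f))\le n-1-\ell+\gamma(\ell),\qquad 1\le\ell\le n-1 .$$

*If the domain of $g$ also has interior points and a boundary of class $C^{2,1}$, then*

$$\dim_H\mathscr N(f,g)\le(n-1)/2 .$$

*Proof.* Let $E_{ij}$ be the set of boundary points at which $\partial f(x)\ne\varnothing$, $\dim W(x)=j$, and $\dim(W(x)\cap V(\nu(x)))\ge i$. We claim that

$$\dim_H\nu(E_{ij})\le\min\{j-i/2,\ n-1-i\}. \tag{5}$$

The second bound follows from Lemma 3.3. For the first, we work in one piece of Lemma 3.2 and in a ball on which $\nu$ has a $C^{1,1}$ extension. Let $B_x$ be the derivative of this extension at $x$. Since $\nu$ is constant on the convex set $F(\nu(x))$, the map $B_x$ vanishes on $V(\nu(x))$. Hence $\dim B_xW(x)\le j-i$.

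Cover the range of $w$ by $Cr^{-j}$ cubes of side $r$, and fix one point $x$ for each cube that is met. By (2) and Taylor's formula, every other point $x'$ of the same cube satisfies

$$\nu(x')=\nu(x)+B_xh+O(r^2),\qquad h\in W(x),\quad|h|\le Cr .$$

These normals are covered by $Cr^{-(j-i)}$ balls of radius $r^2$. Altogether $Cr^{-(2j-i)}$ such balls suffice, and (5) follows.

Now let $x\in E_\ell(f)$, and put $j=\dim W(x)$ and $i=\dim(W(x)\cap\operatorname{Im}L)$. Lemma 3.1(a) gives $x\in E_{ij}$. Both subspaces lie in $\nu(x)^\perp$, so $j\le n-1-\ell+i$. The right-hand side of (5) is therefore at most $n-1-\ell+\min\{i/2,\ell-i\}$, and (4) gives the first assertion.

Finally let $u\in\mathscr N(f,g)$, with corresponding $a$ and $x$. Let $j_1$, $j_2$, and $i$ be the dimensions of $W(x)$, $W_g(x-a)$, and their intersection. Apply Lemma 3.1(b) to each of the two functionals. It shows that $x$ belongs to the set $E_{ij_1}$ of $f$, and that $x-a$ belongs to the set $E_{ij_2}$ of $g$. These sets do not depend on $a$. Since $j_1+j_2\le n-1+i$, one of $j_1-i/2$ and $j_2-i/2$ is at most $(n-1)/2$. The second assertion follows from (5). □

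### *3.2. Optimality of the Bounds*

The examples place one point in each of many contact sets. Along the contact sets these points are kept much farther apart than the sets are from one another. Each point can then be given a very large subdifferential without disturbing the others.

For $k\ge1$, call a bounded subset of a Euclidean space **$k$-thin** if, for $0<\delta<1/2$, it can be covered by $C\delta^{-k/2}|\log\delta|^{-4k}$ balls of radius $\delta$. Every set of upper box dimension less than $k/2$ is $k$-thin. Put $\psi(r)=r\log(1+1/r)$ and $\psi(0)=0$. This function is continuous, increasing, and bounded by 1.

**Lemma 3.9.** (a) *If $S$ is $k$-thin, there is a map $\sigma\mapsto z_\sigma$ from $S$ to $[0,1]^k$ such that*

$$\psi(|\sigma-\tau|)\le C|z_\sigma-z_\tau|^2,\qquad\forall\sigma,\tau\in S. \tag{6}$$

(b) *If $1\le k\le2m$, then $\mathbb R^m$ contains a compact $k$-thin set of Hausdorff dimension $k/2$.*

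*Proof.* (a) For $l\ge1$, let $\delta_l$ be the largest power of 2 not exceeding $4^{-l}l^{-5}$. Let $N_l$ be the number of half-open dyadic cubes of side $\delta_l$ which meet $S$. Then $N_l\le C2^{kl}l^{-3k/2}$, so $\sum N_l2^{-kl}<2^{kl_0}$ for some integer $l_0\geq0$.

Order these cubes at each level, compatibly with the order of their parents. Let $n_l(\sigma)\in\{0,\dots,N_l-1\}$ be the position of the cube containing $\sigma$, and set

$$\theta(\sigma)=2^{-kl_0}\sum_l2^{-kl}n_l(\sigma)\in[0,1).$$

Expand $\theta(\sigma)$ in base $2^k$, and read its $i$th digit as a vector $\epsilon_i\in\{0,1\}^k$. Define $z_\sigma=\sum_i\epsilon_i2^{-i}/i$.

Let $l$ be the first level at which $\sigma$ and $\tau$ lie in different cubes. By compatibility of the orders, $|\theta(\sigma)-\theta(\tau)|\ge2^{-k(l+l_0)}$. The two expansions therefore first differ at some place $i\le l+l_0+1$. Hence

$$|z_\sigma-z_\tau|\ge\frac{2^{-i}}i-\sum_{p>i}\frac{2^{-p}}p\ge\frac{2^{-i}}{i(i+1)}\ge c\,2^{-l}l^{-2}.$$

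On the other hand $|\sigma-\tau|\le C4^{-l}l^{-5}$, so $\psi(|\sigma-\tau|)\le C4^{-l}l^{-4}$. This proves (6).

(b) Put $\rho_i=2^{-2mi/k}i^{-8}$ and $S=\{\sum_i\epsilon_i\rho_i:\epsilon_i\in\{0,1\}^m\}$. Since $k\le2m$, we have $\sum_{p>i}\rho_p\le\rho_i\,i/(i+1)$. Fixing the first $i$ digits splits $S$ into

$$2^{mi}=\rho_i^{-k/2}\,i^{-4k}$$

parts of diameter at most $C\rho_i$. The ratios $\rho_i/\rho_{i+1}$ are bounded, so $S$ is $k$-thin.

Distinct parts are at distance at least $\rho_i/(i+1)$. The measure giving mass $2^{-mi}$ to each part therefore gives mass $O(r^s)$ to balls of radius $r$, for every $s<k/2$. The mass distribution principle yields $\dim_HS=k/2$. □

**Lemma 3.10** (The Construction). *Let $D\subset\mathbb R^n$ be closed and convex with interior points, let $n=1+m+k$, and let $Z:\mathbb R^n\to\mathbb R^k$ be linear. Let $S$ be a nonempty subset of a Euclidean space, with a bounded map $\sigma\mapsto z_\sigma\in\mathbb R^k$ satisfying* (6).

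*For $\sigma\in S$, let $a_\sigma:\mathbb R^n\to\mathbb R$ and $b_\sigma:\mathbb R^n\to\mathbb R^m$ be affine, with uniformly bounded coefficients, and let $(a_\sigma,b_\sigma,Z)$ be bijective. Denote the preimage of $(0,0,z_\sigma)$ by $x_\sigma$, and put $P_\sigma=\{a_\sigma=0,\ b_\sigma=0\}$. Assume that the points $x_\sigma$ form a bounded set and that, for a fixed $C$:*

(i) *$|b_\sigma(y)|^2\le C(1+|y|)\,a_\sigma(y)$ for all $y\in D$ and $\sigma\in S$;*

(ii) *for each $\sigma$, all points $y\in P_\sigma$ near $x_\sigma$ belong to $D$ and satisfy $|b_\tau(y)|\le C|\sigma-\tau|$ for every $\tau\in S$.*

*Then there is an l.s.c. convex functional $f$ with domain $D$, continuous on $D$, with the following property. For every $\sigma\in S$, $f$ is subdifferentiable at $x_\sigma$, and* (C) *is exact at $x_\sigma$ for every affine operator whose range contains $x_\sigma$ and lies in $\{a_\sigma=0\}$.*

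*Proof.* The function $G(b)=|b|\log(1+|b|)$ is convex and superlinear, so its conjugate $G^*$ is finite and nonnegative. Put

$$\Gamma(a,b)=\sup_{\beta\in\mathbb R^m}\{\langle\beta,b\rangle-aG^*(\beta)\}.$$

This function is l.s.c., convex, and nonincreasing in $a$. It equals $|b|\log(1+|b|/a)$ for $a>0$ and vanishes at the origin. For a small $\varepsilon>0$ define

$$f(y)=\sup_{\tau\in S}\Big\{2\langle z_\tau,Zy\rangle-|z_\tau|^2+\varepsilon\,\Gamma(a_\tau(y),b_\tau(y))\Big\}\quad\text{on }D, \tag{7}$$

and $f=+\infty$ elsewhere. This functional is l.s.c. and convex.

On the set $\{|b|^2\le Ka\}$ we have $0\le\Gamma(a,b)\le K\psi(|b|/K)\le K$, and $\Gamma$ is continuous there. By (i), the terms in (7) are uniformly bounded and equicontinuous on bounded subsets of $D$. Hence $f$ is finite and continuous on $D$.

Let $y\in P_\sigma$ be near $x_\sigma$, and put $z=Zy$. By (i), (ii), and (6), the quantity $\Gamma(a_\tau(y),b_\tau(y))$ is at most a constant times $|z_\sigma-z_\tau|^2$, with a constant independent of $\sigma$ and $\tau$. We may therefore choose $\varepsilon$ so that

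$$\varepsilon\,\Gamma(a_\tau(y),b_\tau(y))\le\tfrac12|z_\sigma-z_\tau|^2\le|z-z_\sigma|^2+|z-z_\tau|^2 .$$

It follows that

$$|z|^2-|z-z_\sigma|^2\le f(y)\le|z|^2+|z-z_\sigma|^2 .$$

Thus $f(x_\sigma)=|z_\sigma|^2$, and $f$ is differentiable along $P_\sigma$ at $x_\sigma$, with derivative $\xi_\sigma=2Z^{\mathsf T}z_\sigma$.

The term $\tau=\sigma$ in (7) shows that, for every $\beta\in\mathbb R^m$ and every $\lambda\ge\varepsilon G^*(\beta/\varepsilon)$,

$$f(y)\ge f(x_\sigma)+\langle\xi_\sigma,y-x_\sigma\rangle+\langle\beta,b_\sigma(y)\rangle-\lambda a_\sigma(y),\qquad\forall y\in\mathbb R^n. \tag{8}$$

Let $A(p)=x_\sigma$, with $a_\sigma\circ A=0$, and let $B$ be the linear part of $b_\sigma$. By (8),

$$L^{\mathsf T}\partial f(x_\sigma)\supseteq L^{\mathsf T}\xi_\sigma+\operatorname{Im}(BL)^{\mathsf T}=L^{\mathsf T}\xi_\sigma+(\ker BL)^\perp .$$

The last set contains $\partial(f\circ A)(p)$, because $f\circ A$ is differentiable along $\ker BL$ at $p$, with derivative $L^{\mathsf T}\xi_\sigma$. □

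If $x_\sigma$ has a unique normal, Theorem 2.1 covers all other affine operators through $x_\sigma$. The exact chain rule then holds at $x_\sigma$ for **every** affine operator. Applying it to lines gives

$$df(x_\sigma;h)=\sup\{\langle\xi,h\rangle:\xi\in\partial f(x_\sigma)\}.$$

Hence $f$ is regularly locally subdifferentiable at $x_\sigma$, which is the hypothesis of Romano's sufficient condition [12, Corollary 3.4].

**Theorem 3.11** (Sharpness). *The bound of Theorem 3.7 and the first bound of Theorem 3.8 are attained for all $n\ge2$ and $1\le\ell\le n-1$. The second bound of Theorem 3.8 is attained for all $n\ge3$. In each case the functionals can be taken l.s.c., with closed domains bounded by quadrics, and the rules can be taken exact.*

*Proof.* Let $m\geq1$ and $0\le k\le2m$. Take $S\subset\mathbb R^m$ of dimension $k/2$ and the points $z_\sigma$ from Lemma 3.9. If $k=0$, take a single point for $S$. In coordinates $(s,z,t)\in\mathbb R^m\times\mathbb R^k\times\mathbb R$, apply Lemma 3.10 with

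$$D=\{t\ge|s|^2\},\qquad a_\sigma=t-2\langle\sigma,s\rangle+|\sigma|^2,\qquad b_\sigma=s-\sigma,\qquad Z(s,z,t)=z .$$

Here $a_\sigma\ge|b_\sigma|^2$ on $D$, and $b_\tau=\sigma-\tau$ on $P_\sigma$, so the hypotheses hold. The resulting $f$ is nonincreasing in $t$. For $q\in\mathbb R^e$, with $e\ge0$, the functional

$$\hat f(s,q,z,t)=f(s,z,t-|q|^2)$$

is therefore l.s.c. and convex, with domain $\{t\ge|s|^2+|q|^2\}$.

For $(\sigma,\kappa)\in S\times\mathbb R^e$ put

$$X(\sigma,\kappa)=(\sigma,\kappa,z_\sigma,|\sigma|^2+|\kappa|^2),\qquad N(\sigma,\kappa)=(2\sigma,2\kappa,0,-1).$$

The vector $N$ is an outer normal at $X$. The unit vectors $N/|N|$ form a set of dimension $e+k/2$. The functional $\hat f$ is differentiable in $z$ at $X$, with gradient $2z_\sigma$. From (8) and $|q|^2\ge2\langle\kappa,q\rangle-|\kappa|^2$ we obtain

$$(\beta,0,2z_\sigma,0)+\lambda N\in\partial\hat f(X)\quad\text{for every }\beta\in\mathbb R^m\text{ and all large }\lambda. \tag{9}$$

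*The chain rule.* Choose $k=\lfloor2\ell/3\rfloor$, $m=\ell-k$, and $e=n-1-\ell$. The operator

$$A(s,z)=X+(s,0,z,2\langle\sigma,s\rangle)$$

has rank $\ell$, and $L^{\mathsf T}N=0$. By (9), $L^{\mathsf T}\partial\hat f(X)$ contains $\mathbb R^m\times\{2z_\sigma\}$. By differentiability in $z$, that set contains $\partial(\hat f\circ A)(0)$. The rule is thus exact for a set of normals of dimension $n-1-\ell+\gamma(\ell)$. The case $\ell=n-1$ gives the bound of Theorem 3.7.

*The addition rule.* Write $n-1=2m+k$ with $k\in\{0,1\}$, and take $e=m$. Let $T(s,q,z,t)=(s-q,q,z,t)$ and $g(y)=\hat f(-Ty)$. Put

$$X=X(\sigma,\kappa),\qquad\tilde X=X(\sigma,\kappa+\sigma),\qquad a=X+T^{-1}\tilde X .$$

Then $g_a(y)=\hat f(\tilde X-T(y-X))$. Since $T^{\mathsf T}N(\sigma,\kappa+\sigma)=N(\sigma,\kappa)=N$, the two domains have opposite normals at $X$.

By (9), $\partial g_a(X)$ contains $-(\beta_1,-\beta_1,2z_\sigma,0)-\lambda_1N$ for every $\beta_1$ and all large $\lambda_1$. Hence $\partial\hat f(X)+\partial g_a(X)$ contains all the vectors

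$$(\beta-\beta_1,\beta_1,0,0)+\mu N,\qquad\beta,\beta_1\in\mathbb R^m,\quad\mu\in\mathbb R .$$

These are all the vectors with zero $z$-component. The sum $\hat f+g_a$ is differentiable in $z$ at $X$ with gradient zero, so it has no other subgradients. The rule is exact for a set of normals of dimension $m+k/2=(n-1)/2$. □

We now prescribe the domain.

**Theorem 3.12** (The Curvature Threshold). *Let $D\subset\mathbb R^n$ be closed and convex with interior points. Let $M$ be a nonempty open part of $\operatorname{bnd}D$, of class $C^2$, on which exactly $m\ge1$ principal curvatures are nonzero. Put $k=n-1-m$.*

(a) *For every convex $f$ whose domain has closure $D$, the set $\nu(E_{n-1}(f)\cap M)$ is countable if $k=0$, and is $\mathcal H^{k/2}$-null if $k\ge1$.*

(b) *Let $k\ge1$. Every point of $M$ has a neighborhood $\Omega$ in $M$ with the following property. For every nonempty $k$-thin $S\subseteq\nu(\Omega)$ there is an l.s.c. convex $f$ with domain $D$, continuous on $D$, such that each $u\in S$ is the normal at a point of $\Omega$ where $f$ is subdifferentiable and* (C) *is exact for every affine operator through that point.*

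*Consequently, a functional $f$ and a nonempty open set $\Omega\subseteq M$ with $\nu(\Omega)\subseteq\nu(E_{n-1}(f)\cap M)$ exist if and only if $k>2m$.*

*Proof.* Place the origin at a given point of $M$. Choose orthonormal coordinates $(s,z,t)\in\mathbb R^m\times\mathbb R^k\times\mathbb R$ in which $D$ is locally $\{t\ge\varphi(s,z)\}$, with $\nabla\varphi(0)=0$. Choose them so that the $z$-space is the kernel of the Hessian at the origin. Then $\varphi_{ss}\ge cI$ on a ball around the origin.

The map $(s,z)\mapsto(\sigma,z)=(\varphi_s(s,z),z)$ is a $C^1$ diffeomorphism of a smaller neighborhood onto a product of balls. Write its inverse as $s=s(\sigma,z)$. In these coordinates $\nabla\varphi=(\sigma,\chi(\sigma,z))$. This map has rank $m$, so $\chi$ does not depend on $z$. Thus $\sigma$ is a $C^1$, locally bi-Lipschitz parameter for the normals.

The level sets of $\sigma$ coincide locally with the contact sets, which are convex. Hence $s(\sigma,\cdot)$ is affine. In particular, every point of $M$ is a relative interior point of a $k$-dimensional contact set. Assertion (a) now follows from Lemma 3.1(a) and Proposition 3.6.

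For (b), let $\varphi_\sigma$ be the affine function tangent to $\varphi$ along the level set with parameter $\sigma$. Put

$$a_\sigma=t-\varphi_\sigma(s,z),\qquad b_\sigma=s-s(\sigma,z),\qquad Z(s,z,t)=z,$$

where $s(\sigma,\cdot)$ is extended affinely. For small $|\sigma|$ the coefficients are bounded. Taylor's formula in $s$ gives $a_\sigma(y)\ge c|b_\sigma(y)|^2$ for all $y\in D$ in a fixed ball around the origin.

To extend this inequality, let $p_\sigma$ be the point of $P_\sigma$ with $z=0$. For arbitrary $y\in D$, apply the inequality at $p_\sigma+\lambda(y-p_\sigma)$, with $\lambda=c/(1+|y|)$ and $c$ small. Since $a_\sigma$ and $b_\sigma$ vanish at $p_\sigma$, this gives condition (i) of Lemma 3.10.

Let $\Omega$ be given by $|\sigma|<\rho$ and $|z|<\rho$, with $\rho$ small. Identify $S$ with a $k$-thin set of parameters, and scale the map of Lemma 3.9(a) so that $|z_\sigma|<\rho$. On $P_\sigma$ we have $b_\tau=s(\sigma,z)-s(\tau,z)$, which gives (ii). Lemma 3.10 and the remark following it prove (b).

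Finally, $\mathcal H^m(\nu(\Omega))>0$ for every nonempty open $\Omega\subseteq M$. If $k\le2m$, this excludes the inclusion in the last assertion, by (a). If $k>2m$, the set $\nu(\Omega)$ constructed above is itself $k$-thin, and (b) applies. □

**Examples.** The first example shows that the exceptional hyperplanes can be all the supporting hyperplanes. Let

$$D=\{(y,z)\in\mathbb R^2\times\mathbb R^3:|y|\le1\},$$

and let $S$ be the unit circle, which is 3-thin. Put $a_\sigma=1-\langle\sigma,y\rangle$, $b_\sigma=\det(\sigma,y)$, and $Z(y,z)=z$. Then $b_\sigma^2\le2a_\sigma$ on $D$, and $|b_\tau|\le|\sigma-\tau|$ on $P_\sigma$. Lemma 3.10 gives a convex functional on this cylinder in $\mathbb R^5$ such that every supporting hyperplane contains a point where the exact chain rule holds for all affine operators. If $\mathbb R^3$ is replaced by $\mathbb R^2$, Theorem 3.12(a) shows that the corresponding normals have length zero, whatever the functional.

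The second example shows that $C^{1,1}$ cannot be replaced by $C^1$ in Theorem 3.7. Let $S\subset[0,1]$ be a self-similar Cantor set of dimension less than $1/2$, and let $\omega$ be its Cantor function, extended by constants. Define $\varphi'(s)=2s+\omega(s)$ and $D=\{(s,z,t)\in\mathbb R^3:t\ge\varphi(s)\}$. Lemma 3.10 applies with

$$a_\sigma=t-\varphi(\sigma)-\varphi'(\sigma)(s-\sigma),\qquad b_\sigma=s-\sigma,\qquad Z(s,z,t)=z,$$

because $S$ is 1-thin and $a_\sigma\ge b_\sigma^2$ on $D$. The interval $\varphi'([0,1])$ has length 3, and the gaps of $S$ account for length 2. So $\varphi'(S)$ has measure 1, and the exact rule holds for a set of normals of positive length, although $\gamma(2)=1/2$.

### *3.3. Applications to Convex Optimization*

Let $H$ be a supporting hyperplane of $D$ with outer unit normal $u$, and consider the problem

$$\inf\{f(y)-\langle\eta,y\rangle:y\in H\}. \tag{10}$$

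The feasible set misses $\operatorname{int}D$, so the classical theorems provide no multiplier. The Kuhn–Tucker condition at $x$ reads $\eta\in\partial f(x)+\mu u$ for some $\mu\in\mathbb R$.

**Corollary 3.13.** *Let $\operatorname{bnd}D$ be of class $C^{1,1}$. For all normals $u$ outside a set of dimension at most $\gamma(n-1)$, the following holds at every $x\in H$ with $\partial f(x)\ne\varnothing$. There is an $\eta$ such that $x$ solves* (10) *and*

$$\inf_{\mu\in\mathbb R}\operatorname{dist}(\eta,\partial f(x)+\mu u)>0 .$$

*For every $n\geq2$ there is an $f$ for which the exceptional set has dimension $\gamma(n-1)$.*

*Proof.* Let $A$ parametrize $H$ isometrically, so that $L^{\mathsf T}$ is the orthogonal projection onto $u^\perp$. The point $x$ solves (10) exactly when $L^{\mathsf T}\eta\in\partial(f\circ A)(p)$. The displayed infimum is the distance from $L^{\mathsf T}\eta$ to $L^{\mathsf T}\partial f(x)$. Such an $\eta$ therefore exists exactly when (C) fails. Apply Theorems 3.7 and 3.11. □

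Two familiar domains illustrate Theorem 3.12.

In plasticity, which motivated [12], the von Mises domain is the product of a five-dimensional ball with the hydrostatic axis. Here $m=4$ and $k=1$. For any convex potential with this domain, the normals for which the hyperplane rule holds at some point of subdifferentiability form an $\mathcal H^{1/2}$-null subset of a four-dimensional sphere. Dimension $1/2$ can occur.

In the cone of positive semidefinite $N\times N$ matrices, with $N\ge2$, the matrices of corank one form a smooth piece of boundary with $m=N-1$ and $k=N(N-1)/2$. Some functional with this domain satisfies the rule at corank-one matrices, for an open family of tangent hyperplanes, if and only if $N\ge5$.

## 4. Conclusions

On smooth domains in $\mathbb R^n$, the local conditions of [12] improve on the classical ones only for an exceptional set of normals. Its largest possible dimension is $\frac12\lfloor2(n-1)/3\rfloor$ for supporting hyperplanes and $C^{1,1}$ boundaries. For $C^{2,1}$ boundaries it is $n-1-\ell+\gamma(\ell)$ for operators of rank $\ell$, and $(n-1)/2$ for the addition rule when $n\ge3$. The extremal examples satisfy the exact rules, so allowing the closure does not increase these dimensions.

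We do not know whether Theorem 3.8 remains true for $C^{1,1}$ boundaries. Theorem 3.12 also leaves a gap at the critical dimension, between sets which are $\mathcal H^{k/2}$-null and sets which are $k$-thin.
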